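# Implicit Regularization Can Drive All Norms to Infinity on Random Low-Rank Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Razin and Cohen showed that gradient flow on a matrix factorization can send every norm to infinity. Their example needs an observed entry that is exactly zero, so it leaves open whether the phenomenon occurs on ordinary data. We prove that it does. Take a random, noiseless, well-conditioned matrix of rank two, and observe all of it, except that a small fraction of the rows reveal only one entry. With probability tending to one, the solution found by a wide depth-two factorization from initialization scale $\alpha$ has norm $\Theta(\sqrt{\log(1/\alpha)})$. All norms, and the test error, therefore diverge as initialization vanishes. This holds almost surely under Gaussian initialization, and survives every sufficiently small perturbation of the observed values. For uniform sampling of a linear number of entries, and any rank of at least two, we also show that the mean squared error is at least a positive power of the dimension.

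## 1 Introduction

An overparameterized network can fit its training data in many ways, and the optimizer decides which fit is returned. This choice is known as *implicit regularization*. Much of what is known about it comes from matrix completion, where one writes the unknown matrix as $W=UV^\top$ and runs gradient descent on the observed entries. The usual object of study is a double limit: training time goes to infinity, and then the initialization scale $\alpha$ goes to zero. Gunasekar et al. [9] conjectured that this limit minimizes the nuclear norm.

Razin and Cohen [14] refuted the norm-based view. They proved that on the problem
$$\begin{pmatrix}*&1\\1&0\end{pmatrix},$$
reducing the loss from a balanced initialization with positive determinant forces all norms to infinity. Meanwhile the matrix approaches rank one, which led them to propose rank minimization as the better description and as a possible key to generalization.

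The example is delicate. If the zero is replaced by $\epsilon$, a finite rank-one completion appears, and their lower bound on the norm saturates at order $1/|\epsilon|$. The determinant argument is also unavailable for wide factorizations with independent Gaussian weights. One might conclude that divergence is a curiosity.

**Question.** *Does the double limit stay finite for generic observations, and in particular for random low-rank data?*

We answer this in the negative.

**Theorem** (informally stated). *Draw a random rank-two matrix with asymptotically equal singular values. Let most rows be fully observed, and let the others reveal one random entry. With probability tending to one, gradient flow on a wide depth-two factorization converges to a zero-loss solution of norm $\Theta(\sqrt{\log(1/\alpha)})$.*

This goes beyond [14] in three respects.

- *(i) The data are typical.* Divergence occurs on an open set of observations, which has probability close to one in the model above.
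- *(ii) The initialization is typical.* There is no balancedness or sign condition.
- *(iii) Nothing is gained in rank.* The ground truth is a bounded solution of minimal rank, and no sequence of rank-one matrices fits the data. Norms diverge because rank is increased one step at a time.

The mechanism is as follows. While the model has rank one, a row with a single observation locks the sign of its column's coordinate. If the other rows later prefer the opposite sign, that coordinate is pushed towards zero, and the row grows to compensate. A second direction eventually emerges and resolves the conflict, but the growth is never undone.

Section 2 reviews related work, and Section 3 presents the model. Section 4 gives the results, including one for uniform sampling. Section 5 summarizes. Complete proofs are in Appendix A.

## 2 Related work

Arora et al. [2] conjectured that no norm captures implicit regularization in matrix factorization. The proof by Razin and Cohen [14] is the work closest to ours. It covers every depth and extends to approximately balanced initialization, whereas we treat depth two. Its norm bounds are infinite only for non-generic observations. Vardi and Shamir [16] obtained impossibility results for ReLU networks. Divergence in training time for generic data has been shown for other model families [18]. In our setting every individual run converges to zero loss.

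Li, Luo and Lyu [10] related vanishing initialization to a greedy low-rank procedure, and gave a counterexample to the conjecture of [9] with a finite limit. Lemma 2 below is a version of their first-phase theorem. We show that this first phase can have no limit on an open set of problems, and we follow the flow past it. Bai, Zhao and Zhang [3] studied how connectivity of the observations affects the outcome. Recovery guarantees for small initialization assume restricted isometry [15], or uniform sampling with polylogarithmically many observations per row [11]. Our problems lie outside these regimes.

For models whose rank is explicitly constrained, it is known that a best rank-one fit to incomplete data need not exist [8], and that descent can meet barriers caused by missing entries [5]. Our sign barrier is of this kind. What is new is that an unconstrained factorization meets it on random data, and that its effect persists in the final solution.

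## 3 Matrix factorization with vanishing initialization

Given observations $\{b_{ij}\}_{(i,j)\in\Omega}$ of a $d\times d'$ matrix, let
$$\ell=\tfrac12\sum_{(i,j)\in\Omega}(W_{ij}-b_{ij})^2,\qquad W=UV^\top,\qquad Z=\begin{pmatrix}U\\V\end{pmatrix}\in\mathbb R^{(d+d')\times h}.$$
Let $B$ and $R$ hold the values $b_{ij}$ and the residuals $b_{ij}-W_{ij}$ on $\Omega$, with zeros elsewhere. Gradient flow is
$$\dot Z=S(R)Z,\qquad S(R):=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}.\tag{1}$$

Throughout, $Z(0)=\alpha Z_0$, where $Z_0$ is **any fixed matrix of full row rank**. A Gaussian matrix qualifies almost surely when $h\ge d+d'$. Convergence for wide factorizations is known (see [13, 17]), and we include a short proof.

**Lemma 1.** *For every $\alpha>0$, $W(t)$ converges to a matrix $W_\alpha$ with zero loss.*

Let $\lambda_1\ge\lambda_2$ be the two largest singular values of $B\neq0$, and put $\theta=1-\lambda_2/\lambda_1$.

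**Lemma 2.** *For each unit top eigenvector $\xi_0$ of $S(B)$, the flow (1) with $h=1$ has a solution $\omega(t)=e^{\lambda_1t}\xi_0+O(e^{3\lambda_1t})$ as $t\to-\infty$. At each fixed time it depends continuously on $(B,\xi_0)$. If $\theta>0$, there are a unit vector $e\in\mathbb R^h$ and times $t_\alpha=O(\log(1/\alpha))$ such that, for each fixed $\tau\ge0$,*
$$Z(t_\alpha+\tau)=\omega(\tau)e^\top+O(\alpha^\theta).$$

We call $\omega$ a *leading trajectory*.

## 4 Norms diverge on random low-rank data

We first define a class of problems (Subsection 4.1) and determine the growth of norms on it (Subsection 4.2). We then show that the class has high probability (Subsection 4.3) and is open (Subsection 4.4). Subsection 4.5 treats uniform sampling.

### 4.1 Cold-start problems

In a *cold-start problem*, each row is either fully observed or has a single observation. Let $A$ be the block of fully observed rows, with columns $A_k$. Let $\beta_k$ be the Euclidean norm of the single observations in column $k$, and assume that all $\beta_k>0$.

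The flow is equivariant under orthogonal transformations of rows that share an observation pattern. We may therefore assume that column $k$ has one *lead row* with observation $\beta_k$, and that its other single-observation rows are *null rows* with observation zero. We may also flip the sign of a column together with that of its lead row.

Null rows vanish along a leading trajectory. Write its other coordinates as $(u,z,v)$, for the full rows, lead rows and columns. Put
$$\hat v=v/|v|,\qquad w=|v|u,\qquad \psi(\hat v)=\tfrac12\|A(I-\hat v\hat v^\top)\|_F^2.$$
The loss of this rank-one model is
$$\ell_1(u,z,v)=\psi(\hat v)+\tfrac12|w-A\hat v|^2+\tfrac12\sum_k(\beta_k-z_kv_k)^2.\tag{2}$$

Let $\mathbb S_+$ be the set of nonnegative unit vectors. Call $v\in\mathbb S_+$ *stationary* if
$$v_k\big((A^\top Av)_k-|Av|^2v_k\big)=0\quad\text{for all }k.$$

**Definition 1.** A cold-start problem is *trapping* if, after suitable sign flips, there are a level $\bar\ell$, a column $j$ and a vector $v^*\in\mathbb S_+$ with the following properties.

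- **(T1)** $\theta>0$, and a leading trajectory reaches a point with $v>0$ entrywise and $\ell_1<\bar\ell$.
- **(T2)** $\bar\ell<\min_{|v|=1}\psi(v)+\frac12\min_k\beta_k^2$.
- **(T3)** $v^*$ is the only stationary point with $\psi\le\bar\ell$. Its only zero coordinate is $j$, and $f^*:=-(A^\top Av^*)_j>0$.
- **(T4)** The singular values $\mu_1\ge\mu_2\ge\cdots$ of $A^*=A(I-v^*v^{*\top})$ satisfy $3\mu_2<\theta\mu_1$ and $\sum_{i\ge2}\mu_i^2<\min_k|A_k|^2$.

The first two conditions lock the signs. The third says that the full rows push against the lock on column $j$. The fourth says that one more direction nearly suffices to fit the data.

### 4.2 Trapping drives all norms to infinity

**Theorem 1.** *For every trapping problem there are constants $c_1,c_2>0$ such that, for every $Z_0$ of full row rank and all sufficiently small $\alpha$,*
$$c_1\sqrt{\log(1/\alpha)}\le\|W_\alpha\|_F\le c_2\sqrt{\log(1/\alpha)}.$$

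All norms and quasi-norms on a finite-dimensional space are equivalent, so each of them grows at this rate.

*Proof sketch (complete proof in A.3).* The flow stays near rank one for a time of order $\log(1/\alpha)$. During this time, the fourth power of the norm of lead row $j$ grows linearly. A second direction then emerges, and in bounded time the loss falls below the cost of leaving any column unfitted. From then on, squared row norms change at a rate bounded by a constant times the speed of the flow. A bound on the length of gradient trajectories shows that this cannot undo the growth. ∎

### 4.3 Random problems are trapping

Let $M=XY^\top$, where $X\in\mathbb R^{d\times2}$ has independent standard Gaussian entries, and $Y\in\mathbb R^{d'\times2}$ is an independent, uniformly random matrix with orthonormal columns. The ratio of the two nonzero singular values of $M$ tends to one as $d\to\infty$. Independently for each row, observe one uniformly random entry with probability $\rho$, and the whole row otherwise.

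**Theorem 2.** *In this model,*
$$\lim_{d'\to\infty}\ \liminf_{\rho\to0^+}\ \liminf_{d\to\infty}\ \Pr(\text{the problem is trapping})=1.$$
*When the problem is trapping, $\|W_\alpha-M\|_F^2=\Theta(\log(1/\alpha))$ as $\alpha\to0$.*

*Proof sketch (complete proof in A.4).* To first order, the full rows are indifferent among the directions in the row space of $M$. The single observations choose a direction and lock its signs. Sampling fluctuations in $X$ then pull the model towards an independent, uniformly random direction, which is unlikely to have the same signs. ∎

### 4.4 Robustness to perturbations

**Proposition 1.** *For each cold-start pattern $\Omega$, the trapping observations form an open subset of $\mathbb R^\Omega$. This set is nonempty already for a $5\times3$ matrix with nine observed entries.*

The proof is in A.5. In particular, sufficiently small noise changes neither the divergence nor its rate.

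### 4.5 Uniform sampling

Under uniform sampling of a linear number of entries, the error is large for every spectrum and every constant oversampling factor.

**Theorem 3.** *Fix $r\ge2$, $s_1,\dots,s_r>0$ and $D>0$. Let $M=X\,\mathrm{diag}(s)\,Y^\top$, where $X,Y\in\mathbb R^{d\times r}$ have independent standard Gaussian entries. Observe each entry independently with probability $D/d$. There is $\gamma>0$ such that, with probability tending to one as $d\to\infty$, every $Z_0$ of full row rank gives*
$$\liminf_{\alpha\to0}\ \frac1{d^2}\|W_\alpha-M\|_F^2\ge d^\gamma.$$

For comparison, the zero matrix has mean squared error $O(1)$.

*Proof sketch (complete proof in A.6).* The observation graph contains many isolated paths of logarithmic length. On each of them the flow selects the rank-one completion, whose entries are alternating products of observations. These products are heavy-tailed enough for one of them to dominate the total error. ∎

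## 5 Summary

The divergence found by Razin and Cohen is not confined to exceptional observations. As initialization vanishes, it occurs on open sets of problems and, with high probability, on random noiseless low-rank data. The same results qualify the hope that a bias towards low rank explains generalization. In Theorem 2 the error comes from a temporary attempt to fit with rank one. In Theorem 3 it comes from exact rank minimization on small components.

The scope is limited in three ways. The results concern depth two. They take $\alpha\to0$ with the problem fixed, and the scale needed in Theorem 2 may be extremely small. Theorem 2 also uses rank two and nearly equal singular values. We do not know whether divergence at a fixed problem size has high probability for general spectra or greater depths.

## References

[1] P.-A. Absil, K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems & Control Letters*, 2006.

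[2] S. Arora, N. Cohen, W. Hu, Y. Luo. Implicit regularization in deep matrix factorization. *NeurIPS*, 2019.

[3] Z. Bai, J. Zhao, Y. Zhang. Connectivity shapes implicit regularization in matrix factorization models for matrix completion. *NeurIPS*, 2024.

[4] D. D'Acunto, K. Kurdyka. Bounding the length of gradient trajectories. *Annales Polonici Mathematici*, 2021.

[5] W. Dai, O. Milenkovic, E. Kerman. Subspace evolution and transfer (SET) for low-rank matrix completion. *IEEE Trans. Signal Processing*, 2011.

[6] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.

[7] B. Efron, C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 1981.

[8] N. Gillis, F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 2011.

[9] S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, N. Srebro. Implicit regularization in matrix factorization. *NeurIPS*, 2017.

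[10] Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. *ICLR*, 2021.

[11] J. Ma, S. Fattahi. Convergence of gradient descent with small initialization for unregularized matrix completion. arXiv:2402.06756.

[12] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.

[13] H. Min, R. Vidal, E. Mallada. On the convergence of gradient flow on multi-layer linear models. *ICML*, 2023.

[14] N. Razin, N. Cohen. Implicit regularization in deep learning may not be explainable by norms. *NeurIPS*, 2020.

[15] M. Soltanolkotabi, D. Stöger, C. Xie. Implicit balancing and regularization: generalization and convergence guarantees for overparameterized asymmetric matrix sensing. *COLT*, 2023.

[16] G. Vardi, O. Shamir. Implicit regularization in ReLU networks with the square loss. *COLT*, 2021.

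[17] S. Y. Zhang, G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356.

[18] Divergence of learning dynamics and compactification on quiver moduli. arXiv:2612.22491.

## Appendix A Deferred proofs

### A.1 Notation and useful facts

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Constants $c,C>0$ may change from line to line and never depend on $\alpha$. We use three published results.

- **(F1)** A bounded gradient flow trajectory of a real analytic function converges to a critical point [12].
- **(F2)** A local minimizer of a real analytic function is Lyapunov stable under gradient flow [1].
- **(F3)** An arc of a gradient trajectory of a polynomial that lies in a ball of radius $s$ has length at most $Cs$. The constant depends only on the degree and the number of variables [4].

Since $\dot\ell=-\|\dot Z\|_F^2$, residuals are bounded and
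$$\|Z(t')-Z(t)\|_F^2\le(t'-t)\,\ell(t)\qquad(t'\ge t).\tag{3}$$
The matrix $U^\top U-V^\top V$ is conserved [6], so
$$U^\top U-V^\top V=O(\alpha^2).\tag{4}$$
The norm of a null row of $U$ is nonincreasing, so it stays $O(\alpha)$.

### A.2 Proofs of Lemmas 1 and 2

**Lemma 1.** Let $\dot G=S(R)G$ with $G(0)=I$, so that $Z(t)=G(t)Z(0)$. The matrix $J=\mathrm{diag}(I_d,-I_{d'})$ anticommutes with $S(R)$. Hence $G^\top JG=J=GJG^\top$. Writing $\sigma=\alpha\sigma_{\min}(Z_0)$, we get
$$\|G(t)^{-1}\|=\|G(t)\|\le\|Z(t)\|/\sigma.\tag{5}$$
The lower right block of $GJG^\top=J$ gives $G_{22}G_{22}^\top\succeq I$, and therefore $VV^\top\succeq\sigma^2I$. So $\|\dot Z\|_F\ge\|RV\|_F\ge\sigma\sqrt{2\ell}$. It follows that $\ell\to0$ and that $-\frac d{dt}\sqrt{2\ell}\ge\sigma\|\dot Z\|_F$ while $\ell>0$. The trajectory thus has finite length. ∎

**Lemma 2.** Write (1) as $\dot Z=S(B)Z+\mathcal N(Z)$, where $\mathcal N$ is a homogeneous cubic. Consider
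$$\omega(t)=e^{\lambda_1t}\xi_0+\int_{-\infty}^te^{(t-s)S(B)}\mathcal N(\omega(s))\,ds.$$
For large $T$, the right side is a contraction on the ball of radius two in the norm $\sup_{t\le-T}e^{-\lambda_1t}|\omega(t)|$. This holds locally uniformly in $(B,\xi_0)$ and needs no spectral gap. It gives existence, the expansion and continuity. By (3), the solution extends to all times.

Now let $\theta>0$. Put $p=Z_0^\top\xi_0\ne0$ and $e=p/|p|$, and define $t_\alpha$ by $\alpha|p|e^{\lambda_1t_\alpha}=1$. The difference $\Delta(t)=Z(t)-\omega(t-t_\alpha)e^\top$ satisfies
$$\Delta(0)=\alpha(I-\xi_0\xi_0^\top)Z_0+O(\alpha^3).$$
Hence $\|e^{tS(B)}\Delta(0)\|\le C_0\alpha e^{\lambda_2t}$ for $0\le t\le t_\alpha$.

Suppose that $\|\Delta(s)\|\le2C_0\alpha e^{\lambda_2s}$ on $[0,t]$. Both solutions then have norm $O(e^{\lambda_1(s-t_\alpha)})$. The nonlinear term in Duhamel's formula for $\Delta(t)$ is at most
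$$C\alpha\int_0^te^{\lambda_1(t-s)}e^{2\lambda_1(s-t_\alpha)}e^{\lambda_2s}\,ds\le C\alpha e^{\lambda_2t}e^{2\lambda_1(t-t_\alpha)}.$$
The supposed bound therefore persists up to $t_\alpha-T_0$, for a large constant $T_0$. At that time $\Delta=O(\alpha^\theta)$. Grönwall's inequality extends this estimate to $t_\alpha+\tau$. ∎

### A.3 Proof of Theorem 1

A minimizer of $\psi$ on $\mathbb S_+$ is stationary. By (T1) and (T3), $v^*$ is therefore the unique minimizer, and $\psi^*:=\psi(v^*)<\bar\ell$. By (2) and (T2),
$$\ell_1\le\bar\ell\quad\Longrightarrow\quad z_kv_k\ge c>0\ \text{ for all }k.\tag{6}$$
So the signs of $z$ and $v$ are constant along any continuous path on which $\ell_1\le\bar\ell$.

**Step 1: along the leading trajectory, $\ell_1\to\psi^*$.** By (T1) and (6), eventually $z,v>0$. Conservation gives $|v|^2=|u|^2+|z|^2$, so $|v|$ is bounded below.

We have $|\omega(t)|=O(\sqrt t)$ and $\int_0^\infty|\dot\omega|^2<\infty$. Hence $(1+|\omega|)|\dot\omega|\to0$ along some sequence of times tending to infinity. With $r_k=\beta_k-z_kv_k$, the flow satisfies
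$$\frac{\dot u}{|v|}=A\hat v-w,\qquad z_k\dot z_k=r_kz_kv_k,\qquad v_k\dot v_k=\hat v_k(A_k^\top w-|w|^2\hat v_k)+r_kz_kv_k.$$
All three expressions tend to zero along the sequence. So $w-A\hat v\to0$, $r_k\to0$, and every limit point of $\hat v$ is stationary with $\psi\le\bar\ell$. By (T3) and monotonicity of the loss, $\ell_1\to\psi^*$.

**Step 2: the flow while it is near rank one.** Put $\Lambda=\log(1/\alpha)$ and fix a small $\eta>0$. Below, $o_\eta(1)$ denotes a quantity that is uniformly as small as desired if $\eta$ is chosen small and then $\alpha$ is small. The notation $o(1)$ refers to $\alpha\to0$ with $\eta$ fixed.

Let $Z^\perp=Z(I-ee^\top)$. From now on, $(u,z,v)$ denotes the non-null coordinates of $Ze$. By Step 1 and Lemma 2, there is a time $t_0=t_\alpha+O(1)$ at which
$$z,v>0,\qquad \ell\le\psi^*+\eta^2,\qquad Z=O(1),\qquad Z^\perp=O(\alpha^\theta).$$
Let $t_1$ be the first later time at which $\|Z^\perp\|_F=\eta$, or $t_0+3\Lambda/\mu_1$ if that comes first.

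On $[t_0,t_1]$, the contribution of $Z^\perp$ to $W$ has Frobenius norm at most $\eta^2$. Hence $\ell_1(u,z,v)\le\psi^*+C\eta^2<\bar\ell$, and $z,v$ stay positive. By (2) and uniqueness of the minimizer,
$$\hat v=v^*+o_\eta(1),\qquad w=Av^*+o_\eta(1),\qquad z_kv_k=\beta_k+o_\eta(1).\tag{7}$$
By (3), $\|Z\|=O(\sqrt\Lambda)$ on this interval, so the residuals of null rows are $o(1)$. Thus
$$S(R(t))=S_*+o_\eta(1),\tag{8}$$
where $S_*=S(R_*)$, and $R_*$ equals $A^*$ on the full rows and zero elsewhere.

Since $\hat v_j=o_\eta(1)$, the product $z_j|v|=z_jv_j/\hat v_j$ is large. By (4), $z_j\le|v|+O(\alpha)$, so $1/|v|=o_\eta(1)$. By (7), $u$ and $z_k$ for $k\ne j$ are $O(1/|v|)$. Using (4) again,
$$z_j/|v|=1+o_\eta(1),\qquad v_j=o_\eta(1).\tag{9}$$

**Step 3: the duration of this phase, and the direction of exit.** The two largest eigenvalues of $S_*$ are $\mu_1>\mu_2$. Let $\xi_*$ be a unit top eigenvector. Solve $\dot x=S(R)x$ with $x(t_0)=\xi_*$, and put $\xi=x/|x|$. By (8), $q=\langle\xi,\xi_*\rangle$ satisfies
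$$\dot q\ge(\mu_1-\mu_2)q(1-q^2)-o_\eta(1)$$
while $q>0$. Hence $\xi=\xi_*+o_\eta(1)$ on $[t_0,t_1]$. Using (5),
$$e^{(\mu_1-o_\eta(1))(t_1-t_0)}\le|x(t_1)|\le\|G(t_1)\|\,\|G(t_0)^{-1}\|=O(\alpha^{-2}\sqrt\Lambda).$$
This rules out $t_1-t_0=3\Lambda/\mu_1$, so $\|Z^\perp(t_1)\|_F=\eta$. On the other hand, $Z^\perp$ starts at size $O(\alpha^\theta)$ and grows at exponential rate at most $\mu_1+o_\eta(1)$. Therefore
$$\frac{\theta\Lambda}{2\mu_1}\le t_1-t_0\le\frac{3\Lambda}{\mu_1}.\tag{10}$$

For any solution of $\dot y=S(R)y$, differentiation shows that $y_\perp=(I-\xi\xi^\top)y$ obeys
$$\tfrac d{dt}|y_\perp|^2=2y_\perp^\top S(R)y_\perp\le2(\mu_2+o_\eta(1))|y_\perp|^2.$$
Apply this to the columns of $Z^\perp$. By (10) and (T4),
$$\|(I-\xi\xi^\top)Z^\perp(t_1)\|_F=O\big(\alpha^{\theta-3\mu_2/\mu_1-o_\eta(1)}\big)=o(1).$$
So for some unit vector $p\perp e$,
$$Z^\perp(t_1)=\eta\,\xi(t_1)p^\top+o(1).\tag{11}$$

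**Step 4: growth of lead row $j$.** Let $U_f$ be the block of full rows of $U$. Let $\mathbf z_k,\mathbf v_k\in\mathbb R^h$ be the $k$th lead row of $U$ and the $k$th row of $V$. Put
$$N=|\mathbf z_j|^2,\qquad r=\beta_j-\langle\mathbf z_j,\mathbf v_j\rangle.$$
On $[t_0,t_1]$, the flow gives
$$\dot N=2r(\beta_j-r),\qquad \dot r=f-(N+|\mathbf v_j|^2)r,$$
where
$$f=-(A_j-U_f\mathbf v_j)^\top U_f\mathbf z_j+o(1).$$
The $o(1)$ term comes from the null rows.

By (7) and (9), the quantities $r$, $\mathbf v_j$ and $U_f\mathbf v_j$ are $o_\eta(1)$. Also $U_f\mathbf z_j=uz_j+O(\eta^2)=Av^*+o_\eta(1)$. Hence $f=f^*+o_\eta(1)$, and
$$\frac d{dt}\Big[N^2-2(\beta_j-r)^2\Big]=4(\beta_j-r)\big(f-r|\mathbf v_j|^2\big)=4\beta_jf^*+o_\eta(1).$$
Together with (10), this gives
$$c\sqrt\Lambda\le N_1:=N(t_1)\le C\sqrt\Lambda,\tag{12}$$
with constants that depend only on the problem.

It remains to prove that $\|W_\alpha\|_F/N_1\to1$. It suffices to do so along a subsequence of an arbitrary sequence $\alpha\to0$, so we pass to subsequences freely.

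**Step 5: the loss drops in bounded time.** Consider a window $[t_1,t_1+\tau]$ with $\tau$ fixed. By (3), $Z$ moves by $O(1)$ in this window. By (9) and (12), $|v|$ and $z_j$ tend to infinity. We may therefore assume that $\hat v$ converges uniformly to a constant $\bar v=v^*+o_\eta(1)$. In particular, $v_k\to\infty$ for $k\ne j$.

Let $R_f$ and $r_k$ be the residuals of the full rows and the lead rows. The functions
$$\dot u=R_fv,\qquad \dot z_k=r_kv_k,\qquad \dot v_j=r_jz_j+O(1)$$
are bounded in $L^2$ on the window. Hence $R_f\hat v\to0$ and all $r_k\to0$ in $L^2$. The null residuals also tend to zero.

By (11) and boundedness of $S(R)$, we have $Z^\perp=(Z^\perp p)p^\top+o(1)$ on the window. The vector $Z^\perp p$ is bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem and a diagonal argument, its full-row and column blocks converge, uniformly on every such window, to functions $a(t)$ and $b(t)$.

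Put $\Pi=I-\bar v\bar v^\top$, $\bar A=A\Pi$ and $g=\Pi b$. Since $uv^\top(I-\hat v\hat v^\top)=0$, we obtain
$$R_f\to\bar R:=\bar A-ag^\top\quad\text{in }L^2.$$
Passing to the limit in (1) gives $\dot a=\bar Rg$ and $\dot g=\bar R^\top a$. This is gradient flow on $\frac12\|\bar A-ag^\top\|_F^2$. It is bounded, because its loss is bounded and $|a|^2-|g|^2$ is conserved. By (F1), $ag^\top$ converges either to zero or to a singular component of $\bar A$.

We claim that the limit is the top component. The top singular value $\bar\mu$ of $\bar A=A^*+o_\eta(1)$ is simple. By (11), the coordinates $a_1,g_1$ along its singular vectors can be taken positive initially. They satisfy
$$\dot a_1=\bar\mu g_1-|g|^2a_1,\qquad \dot g_1=\bar\mu a_1-|a|^2g_1,$$
so they remain positive. If $\lim|a||g|<\bar\mu$, the limiting coefficient matrix has a positive eigenvalue with a positive eigenvector. A positive combination of $a_1$ and $g_1$ then grows exponentially, contradicting boundedness. This proves the claim.

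The limiting loss is therefore $\frac12\sum_{i\ge2}\mu_i^2+o_\eta(1)$. By (T4), $L^2$ convergence and monotonicity of the loss, there are $\kappa>0$ and a time $t_2=t_1+O(1)$ such that
$$\sqrt{2\ell(t)}\le(1-\kappa)\min_k|A_k|\qquad\text{for all }t\ge t_2.\tag{13}$$
At time $t_2$ we have $N=(1+o(1))N_1$, and all other rows of $U$ are $O(1)$.

**Step 6: the growth is permanent.** By (4), $U_f^\top U_f\preceq V^\top V+C\alpha^2I$. Hence
$$\|U_f\|^4\le\|U_fV^\top\|^2+C\alpha^2\|U_f\|^2,$$
so $U_f$ is bounded at all times. By (13), $|U_f\mathbf v_k|\ge\kappa|A_k|$ for $t\ge t_2$. Thus $|\mathbf v_k|\ge c$ for every $k$. Since $\dot{\mathbf z}_k=r_k\mathbf v_k$,
$$\Big|\frac d{dt}|\mathbf z_k|^2\Big|=2|r_k|\,|\beta_k-r_k|\le C\|\dot Z\|_F\qquad(t\ge t_2).\tag{14}$$
By (4), we also have $\|Z\|_F^2=2\sum_k|\mathbf z_k|^2+O(1)$.

Follow the flow from $t_2$ until it first leaves the ball $\|Z\|_F\le2\sqrt{N_1}$. By (F3), this arc has length $O(\sqrt{N_1})$. By (14), each $|\mathbf z_k|^2$ changes along it by $O(\sqrt{N_1})=o(N_1)$. So the flow never leaves the ball. Uniformly for $t\ge t_2$,
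$$|\mathbf z_j|^2=(1+o(1))N_1,\qquad \|Z\|_F^2=(2+o(1))N_1.$$
Finally, $\|W\|_F\le\frac12\|Z\|_F^2$, while (4) gives
$$\|W\|_F^2\ge|V\mathbf z_j|^2\ge|\mathbf z_j|^4-C\alpha^2|\mathbf z_j|^2.$$
Hence $\|W_\alpha\|_F=(1+o(1))N_1$, and (12) completes the proof. ∎

### A.4 Proof of Theorem 2

Let $Y\in\mathbb R^{d'\times2}$, $d'\ge3$, have orthonormal columns and rows $y_k$. Put
$$T=\sum_k|y_k|^2y_ky_k^\top.$$
Call $Y$ *admissible* if its rows are pairwise linearly independent and none is an eigenvector of $T$.

A uniformly random $Y$ is admissible almost surely. Each condition is the nonvanishing of a polynomial on a connected analytic manifold, so one example for each suffices. Take the rows $(1,2)/3$, $(2,1)/3$ and $(2,-2)/3$, padded with zeros. The first two are independent, and the first is not an eigenvector of $T=\frac59I+\frac13y_3y_3^\top$. Permuting the rows covers the other conditions.

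For admissible $Y$, the matrix $T$ has a simple top eigenvalue. Its unit eigenvector $x_0$ is orthogonal to no $y_k$. Flip signs so that $Yx_0>0$, and define the *cell*
$$\mathcal I=\{x\in\mathbb R^2:\ |x|=1,\ Yx\ge0\}.$$
This is an arc with $x_0$ in its interior. Exactly one coordinate of $Yx$ vanishes at each endpoint, and these two coordinates are different.

**Lemma 3.** *Let $Y$ be admissible and let $\kappa>0$. For every sufficiently small $\epsilon>0$ there is $\delta_0>0$ such that a cold-start problem is trapping whenever:*

- *$A^\top A=Y\Sigma Y^\top$, where $\operatorname{tr}\Sigma=2$ and $0<\delta:=\|\Sigma-I\|\le\delta_0$;*
- *$\big|\beta_k-\epsilon|y_k|\big|\le\delta_0$ for all $k$;*
- *no eigenvector of $\Sigma$ lies within angle $\kappa$ of $\mathcal I$.*

*Proof.* Rotate the full rows and discard the resulting zero rows, which vanish along leading trajectories. We may then take $A=\Sigma^{1/2}Y^\top$.

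Put $H(x)=x^\top\Sigma x$. As a function of the angle $\phi$ of $x$, it equals $1+\delta\cos2(\phi-\phi_0)$ for some $\phi_0$. On the $\kappa/2$-neighborhood of $\mathcal I$ it is monotone, with slope at least $c\delta$ in absolute value. Orient the arc so that $H$ increases. Let $x_m$ be the midpoint between the lower endpoint and $x_0$, and let $j$ be the coordinate that vanishes at the upper endpoint. Define
$$\bar\ell=1-\tfrac12H(x_m).$$

**(T1).** We have $B^\top B=Y\Sigma Y^\top+\mathrm{diag}(\beta_k^2)$. First take $\Sigma=I$ and $\beta_k=\epsilon|y_k|$. The compression of the diagonal term to the range of $Y$ is $\epsilon^2T$. By first-order perturbation theory, the top eigenvalue is simple for small $\epsilon>0$, and its eigenvector tends to $Yx_0$ as $\epsilon\to0$. For fixed $\epsilon$, the gap $\theta$ stays bounded below as $\delta_0\to0$.

In the limiting problem $\Sigma=I$, $\beta=0$, the corresponding leading trajectory is $a(t)P_0$, where $P_0=(x_0,0,Yx_0)$ and $\dot a=a-a^3$. It converges to $P_0$. Let $\varrho>0$. By the continuity in Lemma 2, our leading trajectory comes within $\varrho$ of $P_0$ if $\epsilon$, and then $\delta_0$, is small enough.

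Let $Y_\perp$ complete $Y$ to an orthogonal matrix, and put
$$\Phi=\big(w-Y^\top\hat v,\ \ Y_\perp^\top\hat v,\ \ (z_kv_k-\beta_k)_k\big).$$
Near $P_0$, the derivative of $\Phi$ is surjective and does not depend on $\beta$. Indeed, the middle block is controlled by $v$, and the other two are then controlled by $u$ and $z$. By (2), $\nabla\ell_1=\nabla\frac12|\Phi|^2+O(\delta)$. So, in a fixed neighborhood of $P_0$,
$$\tfrac d{dt}|\Phi|\le-c|\Phi|+C\delta,\qquad |\dot\omega|\le C(|\Phi|+\delta).$$
After a further time $C\log(1/\delta)$ we have $|\Phi|=O(\delta)$. The distance traveled is $O(\varrho+|\beta|+\delta\log(1/\delta))$, so the trajectory has stayed in this neighborhood.

At that time $v>0$, and $x=Y^\top\hat v/|Y^\top\hat v|$ is as close to $x_0$ as desired. Moreover $|Y^\top\hat v|^2=1-O(\delta^2)$. By (2),
$$\ell_1=1-\tfrac12H(x)+O(\delta^2).$$
Since $H(x)\ge H(x_m)+c\delta$, this is below $\bar\ell$ for small $\delta_0$.

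**(T2).** We have $\bar\ell-\min\psi\le\delta$, which is below $\frac12\min_k\beta_k^2$ for small $\delta_0$.

**(T3).** Let $v\in\mathbb S_+$ satisfy $\psi(v)\le\bar\ell$, and put $x=Y^\top v/|Y^\top v|$. Then
$$H(x)\,|Y^\top v|^2=|Av|^2\ge H(x_m)\ge1-\delta.$$
It follows that $v=Yx+O(\sqrt\delta)$. So $x$ approaches $\mathcal I$ as $\delta\to0$, and $H(x)\ge H(x_m)$. By monotonicity, $x$ lies at or beyond $x_m$. Thus only the coordinate $v_j$ can vanish.

Suppose also that $v$ is stationary. If $v_j>0$, then $v$ is an eigenvector of $A^\top A$. Then $x$ is an eigenvector of $\Sigma$, which is excluded. So $v_j=0$, and the remaining coordinates form an eigenvector of $A_{-j}^\top A_{-j}$ with eigenvalue at least $1-\delta$. Here $A_{-j}$ is $A$ without column $j$. The nonzero eigenvalues of this matrix are $1+O(\delta)$ and $1-|y_j|^2+O(\delta)$. Hence there is at most one such $v$.

The minimizer $v^*$ of $\psi$ on $\mathbb S_+$ is such a point. Its optimality gives $(A^\top Av^*)_j\le0$. Equality would make $v^*$ an eigenvector of $A^\top A$, so the inequality is strict.

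**(T4).** Since $v^*=Yx+O(\sqrt\delta)$, the singular values of $A^*$ are $\mu_1=1+O(\sqrt\delta)$ and $\mu_2=O(\sqrt\delta)$. Both $\theta$ and $\min_k|A_k|$ stay bounded below as $\delta_0\to0$. ∎

To prove the theorem, condition on an admissible $Y$. Trapping is invariant under rescaling all observations, so normalize $\|A\|_F^2=2$. Then $A^\top A=Y\Sigma Y^\top$, where $\Sigma$ is the trace-normalized Gram matrix of the fully observed rows of $X$. By the law of large numbers, as $d\to\infty$,
$$\Sigma\to I,\qquad \beta_k\to\epsilon|y_k|,\qquad\text{where }\ \epsilon^2=\frac{\rho}{(1-\rho)d'}.$$

Given at least two full rows, $\Sigma\ne I$ almost surely. Its eigenvectors are uniformly oriented, independently of $Y$. The probability that one of its four unit eigenvectors lies within angle $\kappa$ of $\mathcal I$ is at most $2(|\mathcal I|+2\kappa)/\pi$. Apply Lemma 3 and Fatou's lemma, and then let $\kappa\to0$:
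$$\liminf_{\rho\to0^+}\ \liminf_{d\to\infty}\ \Pr(\text{trapping})\ge1-\tfrac2\pi\,\mathbb E|\mathcal I|.$$

Finally, write $Y=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ with $\Gamma$ standard Gaussian. The row directions of $\Gamma$ are independent and uniform, and $\Gamma^\top\Gamma/d'\to I$. So the largest angular gap between the lines $y_k^\perp$ tends to zero in probability, and $\mathbb E|\mathcal I|\to0$. The statement about the error follows from Theorem 1. ∎

### A.5 Proof of Proposition 1

Fix a trapping problem and keep its level $\bar\ell$. Conditions (T1) and (T2) are open, by Lemma 2 and simplicity of the top singular value.

The nonzero part of $v^*$ is a strict local maximizer of $|A_{-j}v|^2$ on the unit sphere. It is therefore an eigenvector for a simple top eigenvalue, and it varies continuously with $A$.

By compactness, all stationary points of a nearby problem with $\psi\le\bar\ell$ lie near $v^*$. There $(A^\top Av)_j-|Av|^2v_j<0$, which forces $v_j=0$. The other coordinates are positive, so $v$ is the perturbed top eigenvector. This gives (T3), and (T4) follows by continuity.

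For nonemptiness, take $d'=3$ and an admissible $Y$ close to three equal-length vectors at angles of $120^\circ$. Its cell has length close to $\pi/3$, which is less than $\pi/2$. The eigenvectors of $\Sigma$ can therefore be placed outside the cell. Lemma 3 then applies with two full rows and three lead rows. ∎

### A.6 Proof of Theorem 3

View $\Omega$ as a bipartite graph on the rows and columns. Under (1), its connected components evolve independently. The rows of $Z_0$ belonging to any component have full row rank.

**Step 1: on a path with nonzero observations, $W_\alpha$ tends to the rank-one completion.** Flip signs so that all observations on the path are positive, and write them as $b_{ij}=u_i^*v_j^*$ with $u^*,v^*>0$. By the Perron–Frobenius theorem, $\theta>0$ and a leading trajectory $(u,v)$ is positive at very negative times. The ratios $a_i=u_i/u_i^*$ and $g_j=v_j^*/v_j$ satisfy
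$$\dot a_i=\sum_{j\sim i}v_j^2(g_j-a_i),\qquad \dot g_j=g_j\sum_{i\sim j}u_i^*u_i(a_i-g_j).$$
Their maximum cannot increase and their minimum cannot decrease. So the trajectory stays in a compact subset of the positive orthant, and by (F1) it converges to a critical point.

At that point all the ratios are equal, by connectivity, so $uv^\top=u^*v^{*\top}$ and the loss is zero. By Lemma 2, the full flow on the component comes arbitrarily close to the corresponding global minimizer as $\alpha\to0$. By (F2), it stays close. This proves the claim.

In particular, suppose the path has consecutive observations $b_1,\dots,b_{2k+1}$. The entry joining its two endpoints then tends to
$$Q=\frac{b_1b_3\cdots b_{2k+1}}{b_2b_4\cdots b_{2k}}.$$

**Step 2: there are many isolated paths.** Let $k=\lceil\epsilon\log d\rceil$ for a small constant $\epsilon>0$, and let $p=D/d$. Let $P$ count the components that are paths with $2k+1$ edges. For some $q\in(0,1)$ depending only on $D$, and all large $d$,
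$$\mathbb EP\ge(d-k)^{2k+2}\,p^{2k+1}(1-p)^{2(k+1)d}\ge dq^k.$$
Changing one edge changes $P$ by at most two. The Efron–Stein inequality [7] therefore gives $\operatorname{Var}P\le4Dd$. If $\epsilon$ is small, then $dq^k\ge d^{3/4}$ for large $d$. So $P\ge dq^k/2$ with probability tending to one.

**Step 3: some path has a large $Q$.** Given $\Omega$, different components have independent observations. Along one path, $b_l=\langle\chi_{l-1},\chi_l\rangle$ for independent vectors $\chi_l\sim N(0,\mathrm{diag}(s))$.

Suppose that $|\chi_{l-1}|\in[1,2]$. Restricted to the event $|\chi_l|\in[1,2]$, the conditional law of $b_l$ has density bounded below on $[-\frac12,\frac12]$. To see this, require the component of $\chi_l$ orthogonal to $\chi_{l-1}$ to have norm in $[1,\frac32]$, which is possible because $r\ge2$. Hence, for some constant $a>0$, the joint law of the observations dominates $a^{2k+2}$ times the uniform law on $[-\frac12,\frac12]^{2k+1}$.

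Put $L=\log d+k$. Under the uniform law, all odd-indexed observations have absolute value at least $\frac14$ with probability $2^{-k-1}$. The $k$ variables $-\log|2b_{2l}|$ are independent standard exponentials. Their sum exceeds $L$ with probability at least
$$e^{-L}\frac{L^{k-1}}{(k-1)!}\ge e^{-L}(L/k)^{k-1}.$$
When both events occur,
$$|Q|\ge2^{-k-2}e^L=\tfrac d4(e/2)^k.$$

Given $P\ge dq^k/2$, the expected number of paths on which both events occur is at least
$$c\,\frac kL\left(\frac{a^2qL}{2ek}\right)^k.$$
Since $L/k\to1+1/\epsilon$, this tends to infinity when $\epsilon$ is small. By independence, such a path exists with probability tending to one.

On that event,
$$\liminf_{\alpha\to0}\|W_\alpha\|_F\ge\tfrac14d^{1+\gamma},\qquad \gamma=\epsilon(1-\log2).$$
Since $\|M\|_F=O(d)$ with probability tending to one, the theorem follows. ∎
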